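# Ambiguity in one-clock synthesis problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timed Büchi–Landweber game, Timer plays letters and delays, Monitor answers with letters, and a nondeterministic timed automaton specifies the winning set of one of them, the owner. Lasota, Lehaut, Parreaux and Piórkowski proved that all eight associated synthesis problems are undecidable for one-clock automata, in one case using restricted ε-transitions.

We remove these ε-transitions and show that all eight problems are undecidable already for finitely ambiguous one-clock Büchi automata. At lower ambiguity the answer depends on the owner. If Timer is the owner, the four problems remain undecidable for unambiguous one-clock automata. If Monitor is the owner, the four problems are decidable for $k$-ambiguous one-clock automata. For every fixed $k$ they are ExpTime-complete with unary constants and 2ExpTime-complete with binary ones. With two clocks they are undecidable again, even for unambiguous automata.

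## 1 Introduction

Nondeterministic timed automata (NTA) cannot be determinised or complemented, and their universality problem is undecidable [4]. Restricting to one clock ($\mathrm{NTA}_1$) makes universality decidable over finite words [19], but not over infinite words [1, 16]. Another classical restriction is to limit *ambiguity*, the number of accepting runs on a word. We study the effect of both restrictions together on synthesis.

**Timed games and synthesis problems.** We consider the timed version of Büchi–Landweber games [7] from [10, 15, 20]. An NTA describes the winning set of one player, the *owner*. One asks whether a given player, the *agent*, has a winning strategy (*reactive synthesis*) or a winning finite-memory controller (*Church synthesis*). This gives eight problems.

Synthesis is decidable for deterministic and history-deterministic specifications [11, 6]. When Timer is the owner, it is also decidable whether Monitor has a controller with a given number of clocks [10]. Without that bound the problem is undecidable for two-clock specifications [20].

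The closest work is that of Lasota, Lehaut, Parreaux and Piórkowski [15]. They prove seven of the eight problems undecidable for $\mathrm{NTA}_1$. For the eighth, in which Timer is the owner and Monitor's controller is sought, they extend automata by ε-transitions that reset the clock whenever it reaches 1. They leave open whether this extension can be avoided.

**Contribution.** We strengthen the theorem of [15] in three ways.

1. No ε-transitions are needed. The eighth problem is undecidable for unambiguous one-clock automata with reachability acceptance.
2. All eight problems are undecidable for finitely ambiguous one-clock automata. The four in which Timer is the owner are undecidable for unambiguous ones.
3. For these classes and either owner, the games won by a controller of Timer are recursively inseparable from those won by a controller of Monitor.

We then show that the second item cannot be pushed further. If Monitor is the owner and the one-clock automaton has bounded ambiguity, all four problems are decidable, and we determine their complexity. The reason is that, at any moment, all but boundedly many configurations of such an automaton can accept only if Timer later plays at one of a few exact instants. Timer avoids these instants when he is not the owner, and aims for them when he is.

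**Related techniques.** Encoding a faulty queue by events one time unit apart comes from [1, 16]. Repeating a computation within a lossy space budget comes from [2, 17]. The objection mechanism, and the interval argument that ends Section 4, follow [15].

In the decidability proof we use time automorphisms as in [5]. Unambiguity was used to control sets of configurations of register automata over finite words in [18]. Our treatment of Timer's controllers adapts the chain method of Exibard, Filiot and Khalimov [12] for register games. The one-player version of that question, nonemptiness at some sampling rate, is solved in [14]. Sampled universality of general $\mathrm{NTA}_1$ is undecidable [3], and so is control with an unknown sampling rate in the different model of [8].

**Outline.** Section 2 gives definitions and states the results. Section 3 builds the machine used in the undecidability proofs of Sections 4 and 5. Section 6 treats bounded ambiguity.

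## 2 Timed synthesis problems

**Timed automata.** A *timed word* is a sequence $(\sigma_1,t_1)(\sigma_2,t_2)\cdots$ of letters with rational timestamps $0=t_0\le t_1\le t_2\le\cdots$. The timestamps may be bounded.

An NTA has finitely many locations, clocks and transitions. A transition reads a letter, tests a conjunction of constraints $x\bowtie c$ with $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$, and resets some clocks. There are no ε-transitions. Runs start in an initial location with all clocks at 0, and accept if they visit accepting locations infinitely often. We write $\mathrm{NTA}_m$ for automata with $m$ clocks. In a *reach-NTA*, the only accepting location is a sink with one unguarded loop per letter.

An NTA is *$k$-ambiguous* if every infinite timed word has at most $k$ accepting runs, and *unambiguous* if this holds for $k=1$. It is *finitely ambiguous* if every infinite timed word has finitely many accepting runs.

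**Timed games.** A game is given by finite alphabets $\mathrm T$ and $\mathrm M$, an NTA $\mathcal A$ over $\mathrm T\times\mathrm M$, and an owner. In round $j$, Timer chooses $a_j\in\mathrm T$ and a rational delay $t_j-t_{j-1}\ge0$. Monitor then chooses $b_j\in\mathrm M$. The owner wins the play $(a_1,b_1,t_1)(a_2,b_2,t_2)\cdots$ if it belongs to $\mathcal L(\mathcal A)$. Otherwise the opponent wins.

Controllers are as in [15]. A *controller of Monitor* is a deterministic timed automaton that reads Timer's moves and outputs a letter of $\mathrm M$ on each transition. A *controller of Timer* is a deterministic finite automaton that reads Monitor's letters and outputs letter–delay pairs, starting with a fixed initial move. In particular, it uses finitely many delays.

For each owner, the *four problems* ask whether Timer has a winning strategy, whether he has a winning controller, and the same two questions for Monitor.

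**Summary of results.** Two disjoint sets are *recursively inseparable* if no decidable set contains one and is disjoint from the other.

**Theorem 1.** *Consider any one of the following classes of games:*

1. *Timer is the owner and $\mathcal A$ is an unambiguous $\mathrm{NTA}_1$;*
2. *Monitor is the owner and $\mathcal A$ is a finitely ambiguous $\mathrm{NTA}_1$;*
3. *Monitor is the owner and $\mathcal A$ is an unambiguous $\mathrm{NTA}_2$.*

*Within this class, the games in which Timer has a winning controller are recursively inseparable from those in which Monitor has one. Hence all four problems are undecidable. This holds already when guards use only the constants 0 and 1.*

Undecidability follows from inseparability because each of the four problems separates the two sets.

**Theorem 2.** *When Timer is the owner, it is undecidable whether Monitor has a winning controller, even if $\mathcal A$ is an unambiguous reach-$\mathrm{NTA}_1$.*

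**Theorem 3.** *Let Monitor be the owner, and let $\mathcal A$ be a $k$-ambiguous $\mathrm{NTA}_1$ with constants at most $K$.*

1. *Either Monitor has a winning controller or Timer has a winning strategy.*
2. *All four problems are decidable in time $2^{(N+k+K)^{O(1)}}$, where $N$ is the size of the game.*
3. *For every fixed $k\ge1$, each of them is ExpTime-complete if constants are written in unary, and 2ExpTime-complete if they are written in binary.*

Each entry of the following table applies to all four problems.

| Winning condition | Timer is the owner | Monitor is the owner |
|---|---|---|
| unambiguous $\mathrm{NTA}_1$ | undecidable | decidable |
| $k$-ambiguous $\mathrm{NTA}_1$ | undecidable | decidable |
| finitely ambiguous $\mathrm{NTA}_1$ | undecidable | undecidable |
| unambiguous $\mathrm{NTA}_2$ | undecidable | undecidable |

Our proofs do not rely on any theorem of [15], in particular not on the finite-memory property stated there.

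## 3 Lossy queue machines

Let $\mathcal C$ be a deterministic counter machine with counters $1,\dots,m$, initially zero. It has halting instructions *accept* and *reject*. Every other instruction $s$, including the initial one $s_0$, has one of two forms:

- increment counter $i$ and go to $s'$;
- if counter $i$ is positive, decrement it and go to $s'$, and otherwise go to $s''$.

Halting is undecidable, and the machines that accept are recursively inseparable from those that reject. By adding a step counter, we may assume that if $\mathcal C$ does not halt, then the sum of its counters is unbounded.

A *queue machine* over $\Gamma$ has finitely many rules $p\xrightarrow{a/b}q$, with $a\in\Gamma\cup\{\circ\}$ and $b\in\Gamma$. Such a rule *reads* $a$ and *writes* $b$.

- If $a=\circ$, the rule is a *creation*, and leads from $(p,u)$ to $(q,ub)$.
- Otherwise it leads from $(p,vau)$ to $(q,ub)$, and the letters of $v$ are *lost*.

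A run is *perfect* if it loses no letter.

**The machine $\mathcal Q$.** Let $\Gamma=\{0,1,\dots,m,\#\}$. The value of counter $i$ is represented by the number of letters $i$ in the queue. There is an initial state $g$ and a dead state. For each *mode* $\mu\in\{1,2\}$ there is a state $c_\mu$, and states $s^-_\mu,s^+_\mu$ for every non-halting instruction $s$.

Put $[s]_\mu=s_\mu^-$ for non-halting $s$, put $[\mathit{accept}]_\mu=c_2$, and let $[\mathit{reject}]_\mu$ be the dead state. The set $\Delta$ of rules is as follows, where $a$ ranges over $\Gamma\setminus\{\#\}$.

- $g\xrightarrow{a/a}g$ and $g\xrightarrow{\circ/\#}c_1$.
- $c_\mu\xrightarrow{a/0}c_\mu$ and $c_\mu\xrightarrow{\#/\#}[s_0]_\mu$.
- For an instruction $s$ on counter $i$, let $(\alpha,\beta)=(0,i)$ if $s$ increments and $(\alpha,\beta)=(i,0)$ otherwise. The rules are
$$s^-_\mu\xrightarrow{\alpha/\beta}s^+_\mu,\qquad s^-_\mu\xrightarrow{a/a}s^-_\mu\ \ (a\ne\alpha),\qquad s^+_\mu\xrightarrow{a/a}s^+_\mu,\qquad s^+_\mu\xrightarrow{\#/\#}[s']_\mu .$$
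- If $s$ is a conditional decrement, $s^-_\mu\xrightarrow{\#/\#}[s'']_\mu$. If $s$ is an increment, $s^-_1\xrightarrow{\#/0}g$, with no counterpart in mode 2.

Runs start in $g$ with an empty queue. A run is *accepting* if it uses the rule $d^*=(c_2\xrightarrow{\#/\#}[s_0]_2)$ infinitely often. A *path* is a sequence of rules that starts in $g$ and in which consecutive states match, regardless of the queue.

**Lemma 4.**

1. *If $\mathcal C$ halts, some $B$ bounds the length of the queue in all runs.*
2. *If $\mathcal C$ rejects, no run is accepting.*
3. *If $\mathcal C$ accepts, then throughout a perfect run exactly one available rule reads the first letter of the queue, whenever the queue is nonempty. Every infinite perfect run that does not eventually stay in $g$ is accepting and makes finitely many creations.*
4. *If $\mathcal C$ does not halt, perfect runs reach arbitrarily long queues.*

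*Proof.* The queue always contains at most one $\#$, and none in state $g$. Hence whenever $c_\mu$ is entered from another state, the queue is $u\#$ with $u$ free of $\#$. We say that an *attempt of capacity $|u|$* starts there.

An attempt without losses replaces $u$ by zeros and then simulates $\mathcal C$, one instruction per rotation of the queue. If $\mathcal C$ accepts, an attempt of the same capacity starts in mode 2. If $\mathcal C$ rejects, the run blocks. If the sum of the counters is about to exceed the capacity, the run returns to $g$ in mode 1 and blocks in mode 2. Mode 2 never leads back to $g$.

A perfect run therefore makes attempts of capacities $0,1,2,\dots$ until one suffices for $\mathcal C$ to halt. This proves (3) and (4).

For (1), let $h$ be the largest sum of counters in the computation of $\mathcal C$. We claim that $B=h+1$ works. Only creations lengthen the queue, so suppose some creation is the first to produce length $h+2$. The preceding creation then produced length exactly $h+1$, and nothing was lost between the two. So an attempt of capacity $h$ returned to $g$ without losses, which is impossible.

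For (2), an accepting run is eventually in mode 2, where the queue cannot grow. From some point on it therefore loses nothing. It enters $c_2$ from another state infinitely often, so some attempt without losses ends in *accept*. ∎

**Timing a run.** A *schedule* is a finite or infinite sequence $(d_1,t_1)(d_2,t_2)\cdots$ such that:

- $d_1d_2\cdots$ is a path and $0<t_1<t_2<\cdots$;
- whenever $d_j$ reads $a\in\Gamma$, there is $i<j$ such that $t_i=t_j-1$ and $d_i$ writes $a$.

**Lemma 5.**

1. *The rules of a schedule form a run. If the queue length in this run is at most $B$, then each interval $(t_j-1,t_j]$ contains at most $B$ timestamps of the schedule.*
2. *Every perfect run has a schedule in which, after each step $j$, the queue consists of the letters written in steps $i,\dots,j$, for some $i$ with $t_j<t_i+1$.*
3. *If $\mathcal C$ accepts, some accepting run has a schedule whose sequence of rule–delay pairs is ultimately periodic.*

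*Proof.* (1) Since timestamps increase strictly, the index $i$ associated with a reading step $j$ increases strictly with $j$. Let $\lambda(j)$ be the index associated with the last reading step up to $j$, or 0 if there is none. By induction there is a run whose queue after step $j$ holds the letters written in steps $\lambda(j)+1,\dots,j$. These include all steps with timestamps in $(t_j-1,t_j]$.

(2) Put $t_1=1$. If the queue holds the letters of steps $i,\dots,j$, perform a reading step at time $t_i+1$ and a creation at time $(t_j+t_i+1)/2$. Both choices preserve the invariant.

(3) Take the perfect run that always leaves $g$ at once. After its last creation it is deterministic and has a constant queue length $z$, so it is ultimately periodic. In the schedule from (2), eventually $t_{j+z}=t_j+1$. ∎

## 4 Timer is the owner

We prove Theorem 1(1) and Theorem 2.

**The idea of the reduction.** Timer presents a schedule, and Monitor may object to any of its steps. To refute an objection, the automaton needs at most one earlier position, and that position is unique.

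**The timed game.** Let $\mathrm T=\Delta$ and $\mathrm M=\{\mathsf{ok},\mathsf{time},\mathsf{read}\}$. The last two letters are *objections*. Write $d_j$ for Timer's rule in round $j$. A *source* of round $j$ is an index $1\le i<j$ with $t_i=t_j-1<t_{i+1}$. A round has at most one source, even if timestamps repeat.

An objection in round $j$ is *founded* in the following cases:

- it is $\mathsf{time}$, and $t_j=t_{j-1}$;
- it is $\mathsf{read}$, the rule $d_j$ reads some $a\in\Gamma$, and round $j$ has no source whose rule writes $a$.

Timer's winning set $W_1$ consists of the plays in which $d_1d_2\cdots$ is a path using $d^*$ infinitely often, and Monitor's first objection, if there is one, is unfounded.

**Lemma 6.** *$W_1$ is recognised by an unambiguous $\mathrm{NTA}_1$.*

*Proof.* The condition on objections splits into four disjoint cases:

1. there is no objection;
2. the first objection is $\mathsf{time}$ and follows a positive delay;
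3. it is $\mathsf{read}$ and answers a creation;
4. it is $\mathsf{read}$, and the source of its round writes the letter being read.

The first three are recognised deterministically with one clock.

For the fourth, the automaton guesses a round $i$ before the first objection, resets $x$, and stores the letter written by $d_i$. It checks $x>0$ in round $i+1$. At the first objection it checks that the objection is $\mathsf{read}$, that $x=1$, and that the stored letter is being read. Only the source is a successful guess.

Take the disjoint union of the four automata, and its product with a deterministic clock-free Büchi automaton for the condition on $d_1d_2\cdots$. ∎

**Correctness.** The next lemma completes the proof of Theorem 1(1).

**Lemma 7.** *If $\mathcal C$ accepts, Timer has a winning controller. If $\mathcal C$ rejects, Monitor has one.*

*Proof.* If $\mathcal C$ accepts, Timer plays the schedule of Lemma 5(3). No objection to it is founded.

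Now suppose that $\mathcal C$ halts, and take $B$ from Lemma 4(1). Monitor's controller remembers the rules of the last $B+1$ rounds, and keeps their ages in $B+1$ clocks that it reuses cyclically.

Suppose that rounds $1,\dots,j-1$ form a schedule. A source $i$ of round $j$ satisfies $t_i\ge t_{j-1}-1$. By Lemma 5(1), it is among the remembered rounds. So the controller finds the source, if there is one, by testing its clocks for equality with 1. It can also test whether $t_j=t_{j-1}$. It raises a founded objection if one exists, and answers $\mathsf{ok}$ otherwise.

Consider a play against this controller in which Timer's rules form a path. Either the first objection is founded, or there is no objection and Timer plays a schedule. If $\mathcal C$ rejects, Lemmas 5(1) and 4(2) show that a schedule uses $d^*$ only finitely often. So no play is in $W_1$. ∎

**Proof of Theorem 2.** Add a query letter $?$ to $\mathrm T$, and answers $0,1$ to $\mathrm M$. The *decisive* round of a play is the first round whose letter is outside $\Delta\times\{\mathsf{ok}\}$. Timer wins if there is a decisive round $j$, the rules played up to it form a path, and one of the following holds:

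- Timer plays a rule in round $j$, and Monitor's answer is not a founded objection;
- Timer plays $?$ in round $j$, this round has a source $i$, and Monitor's answer is not $i\bmod 2$.

As in Lemma 6, this condition splits into disjoint cases in which the only guess is the source. So it is recognised by an unambiguous reach-$\mathrm{NTA}_1$. We show that Monitor has a winning controller if and only if $\mathcal C$ halts.

If $\mathcal C$ halts, take the controller of Lemma 7, and let it also keep the parity of the round number and answer a query with the parity of its source. If the rules up to the decisive round form a path, the earlier rounds form a schedule. The controller's answer in the decisive round is then correct.

Suppose that $\mathcal C$ does not halt and that Monitor has a winning controller with $z$ transitions. By Lemmas 4(4) and 5(2), Timer can play a schedule after which the queue holds more than $z$ letters, written in rounds $i,\dots,j$, with $t_j<t_i+1$. The controller must answer $\mathsf{ok}$ throughout.

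For each $h\in\{i,\dots,j\}$, Timer can now play $?$ at time $t_h+1$. The source of this query is $h$, so the controller must answer $h\bmod2$. Two of these queries trigger the same transition. Guards are conjunctions, so the delays enabling that transition form an interval. Hence the queries for two consecutive values of $h$ receive the same answer, a contradiction. ∎

## 5 Monitor is the owner: finite ambiguity

We prove Theorem 1(2) and (3).

**The idea of the reduction.** Monitor now chooses the rules, and Timer acts as the queue. He must return each written letter exactly one time unit later. He must also offer infinitely many instants at which Monitor can make a creation.

**The timed game.** Let $\mathrm T=\Gamma\cup\{\circ\}$ and $\mathrm M=\Delta\cup\{\mathsf{pass},\mathsf{time},\mathsf{read}\}$. A round in which Monitor plays a rule is a *write*.

A write $i<j$ is *pending* in round $j$ if $t_{j-1}<t_i+1$. If it wrote $b$, it is *missed* in round $j$ if it is pending, $t_j\ge t_i+1$, and $(a_j,t_j)\ne(b,t_i+1)$. In round $j$, the objection $\mathsf{time}$ is founded if $t_j=t_{j-1}$, and $\mathsf{read}$ is founded if some write is missed.

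Monitor's winning set $W_2$ contains all plays whose first objection is founded. It also contains the plays without objections in which Monitor's rules form a finite or infinite path, each rule reads Timer's letter of the same round, and at least one of the following holds:

- (i) the timestamps are bounded;
- (ii) Timer plays $\circ$ finitely often;
- (iii) Monitor plays $d^*$ infinitely often.

Define $W_3\subseteq W_2$ in the same way, except that $\mathsf{read}$ is founded only if the *earliest* pending write is missed.

**Lemma 8.** *$W_2$ is recognised by a finitely ambiguous $\mathrm{NTA}_1$, and $W_3$ by an unambiguous $\mathrm{NTA}_2$.*

*Proof.* For plays without objections, the conditions on rules are checked deterministically without clocks. Reset a clock $x$ in exactly the rounds where $x\ge1$. Then (i) says that there are finitely many resets. The disjunction of (i)–(iii) splits into three disjoint cases:

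- there are finitely many resets;
- there are infinitely many resets and finitely many $\circ$;
- there are infinitely many resets, infinitely many $\circ$, and infinitely many $d^*$.

In the first two cases the automaton guesses the last reset or the last $\circ$, respectively, or that there is none. The third case is deterministic. So these plays are recognised unambiguously. A founded first objection $\mathsf{time}$ is recognised deterministically.

For a first objection $\mathsf{read}$ in round $j$, guess a write $i<j$, reset $x$, and store the written letter. Require $x<1$ in rounds $i+1,\dots,j-1$. In round $j$ require either $x>1$, or $x=1$ with $a_j$ different from the stored letter. There are fewer than $j$ accepting runs, which proves the claim for $W_2$.

For $W_3$, also reset a second clock $y$ at each write before $i$. A pending write $i$ is the earliest one exactly when there is no earlier write or $y\ge1$ in round $j-1$. The automaton checks this by keeping the latest outcome of the test $y\ge1$ in its location. At most one guess succeeds. ∎

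**Correctness.** The next lemma completes the proof of Theorem 1.

**Lemma 9.** *For both $W_2$ and $W_3$, Monitor has a winning controller if $\mathcal C$ accepts, and Timer has one if $\mathcal C$ rejects.*

*Proof.* Take $B$ from Lemma 4(1).

Suppose that $\mathcal C$ accepts. Monitor's controller maintains a configuration of a perfect run. It uses $B$ clocks for the ages of the letters in the queue, and one clock for the last delay. In round $j$ it follows the first applicable case.

1. If $t_j=t_{j-1}$, play $\mathsf{time}$.
2. If the first letter $b$ of the queue has age at least 1, check that the age is exactly 1 and that $a_j=b$. If so, play the rule reading $b$, which exists by Lemma 4(3). If not, play $\mathsf{read}$.
3. If the state is $g$ and $a_j=\circ$, play the creation.
4. Otherwise play $\mathsf{pass}$.

Until the first objection, timestamps increase strictly. By induction, the queue at the start of each round holds exactly the pending writes. So the first objection is founded in the sense of $W_3$.

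Suppose there is no objection and both (i) and (ii) fail. The queue becomes nonempty at the first $\circ$ and stays so. Since time diverges, the run is infinite. It does not eventually stay in $g$, because a letter $\circ$ played in state $g$ causes an objection or a creation. By Lemma 4(3), condition (iii) holds. Thus every play is in $W_3\subseteq W_2$.

Suppose that $\mathcal C$ rejects. Timer always uses the delay $1/(B+1)$. In round $j$ he plays the letter written in round $j-B-1$ if that round exists and was a write, and $\circ$ otherwise. This is a controller, no objection to it is founded, and (i) fails.

Consider a play without objections in which Monitor's rules form a path and read Timer's letters. Its writes form a schedule, so (iii) fails by Lemmas 5(1) and 4(2). By Lemma 5(1), no $B+1$ consecutive rounds are all writes. Timer therefore plays $\circ$ infinitely often, and (ii) fails too. No play is in $W_2$. ∎

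## 6 Monitor is the owner: bounded ambiguity

We prove Theorem 3. Fix a $k$-ambiguous one-clock automaton $\mathcal A$ with $n$ locations and constants at most $K\ge1$. We identify all its clock values above $K$ with $\infty$.

**The idea of the algorithm.** We construct a deterministic automaton $\mathcal D$ with $\mathcal L(\mathcal D)\subseteq\mathcal L(\mathcal A)$ that agrees with $\mathcal A$ on *fresh* words. Roughly, these are the words that avoid the instants which $\mathcal D$ has forgotten. We then show that if Timer wins against $\mathcal D$, he can do so with fresh plays, and that the same holds for controllers.

We use the following standard facts.

- A Büchi automaton with $z$ states has an equivalent deterministic parity automaton with $2^{O(z\log z)}$ states and $O(z)$ priorities [21].
- Parity games with $z$ vertices and $p$ priorities are positionally determined and solvable in time $z^{O(p)}$ [13].
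- A conjunction of two parity conditions with $p$ priorities is a Streett condition with $O(p)$ pairs. It reduces to a parity condition with $O(p)$ priorities, using $2^{O(p\log p)}$ memory states [13].

### 6.1 Pruning the configurations

A run from a configuration is *punctual* if some transition, up to and including the first one that resets the clock, is taken at a clock value in $\{0,\dots,K\}$. If the run never resets, this refers to all its transitions.

A configuration $(\ell,v)$ with $v\in(0,K)\setminus\mathbb N$ is *loose* if some non-punctual accepting run, on any word, starts from it. By region equivalence [4], looseness depends only on $\ell$ and $\lfloor v\rfloor$. It is decided by searching for an accepting lasso in the region graph.

**Lemma 10.** *After any finite timed word, at most $knK$ loose configurations are reachable.*

*Proof.* Otherwise some word $u$ leads to loose configurations $(\ell,v_0),\dots,(\ell,v_k)$ with $m<v_0<\dots<v_k<m+1$ for an integer $m$. Take a non-punctual accepting run $\rho$ from $(\ell,v_k)$ on a word $w$. Measure time from the start of $w$.

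The clock values tested by $\rho$ up to its first reset, taken before the identification with $\infty$, form a nondecreasing sequence. They lie in the open intervals $(0,1),\dots,(K-1,K),(K,\infty)$. Each interval that is visited contains a least such value, even if the sequence is infinite. So all these values can be lowered by a sufficiently small amount without leaving their intervals. Consequently there are rationals $m<v'_0<\dots<v'_k\le v_k$ such that the transitions of $\rho$ accept $w$ from every $(\ell,v'_i)$.

Choose an increasing, piecewise linear bijection $\pi\colon\mathbb Q\to\mathbb Q$ with
$$\pi(0)=0,\qquad \pi(t+1)=\pi(t)+1,\qquad \pi(-v'_i)=-v_i\quad(0\le i\le k).$$
For all times $s,t$, the differences $t-s$ and $\pi(t)-\pi(s)$ compare in the same way with every integer. Starting with clock value $v$ amounts to having reset the clock at time $-v$. Hence the word $\pi(w)$, obtained by applying $\pi$ to the timestamps, is accepted from every $(\ell,v_i)$. Then $u$ followed by $\pi(w)$ has $k+1$ accepting runs, a contradiction. ∎

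Call a complete deterministic timed parity automaton with constants at most $K$ *tidy* if, after every transition, all its clocks are at most $K$ and one of them is 0. On a given word, let $R_j$ be the set of last reset times of its clocks after round $j$, with $R_0=\{0\}$. Then $t_j=\max R_j$ and $R_j\subseteq R_{j-1}\cup\{t_j\}$.

The word is *fresh* for this automaton if, for all $0\le i<j$,
$$t_j-t_i\in\{0,\dots,K\}\quad\Longrightarrow\quad t_j-s\in\mathbb Z\ \text{ for some } s\in R_{j-1}.$$

**Lemma 11.** *One can construct a tidy automaton $\mathcal D$ such that $\mathcal L(\mathcal D)\subseteq\mathcal L(\mathcal A)$ and every fresh word of $\mathcal L(\mathcal A)$ is in $\mathcal L(\mathcal D)$. It has $(knK)^{O(1)}$ clocks and priorities, and $2^{(knK)^{O(1)}}$ locations.*

*Proof.* Given a word, let $S_0$ be the set of initial configurations of $\mathcal A$. To obtain $S_j$, take all successors of $S_{j-1}$ in round $j$. Keep a successor $(\ell,v)$ exactly when one of the following holds:

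- $v=\infty$ or $v\in\mathbb N$;
- $v$ differs by an integer from the clock value of some loose successor.

In particular, all loose successors are kept. The automaton $\mathcal D$ will accept the words that have an accepting run of $\mathcal A$ passing through $S_0,S_1,\dots$. Put
$$R_j=\{t_j\}\cup\{t_j-v:(\ell,v)\in S_j,\ v\ne\infty\}.$$
By Lemma 10, $|R_j|\le r:=(knK+1)(K+1)$.

*Construction.* The automaton $\mathcal D$ has $r+1$ clocks. For each $s\in R_j$, one clock is *in use* and was last reset at time $s$. The location records:

- which clocks are in use;
- which pairs of them differ by an integer;
- the set $S_j$, as a set of *names* $(\ell,y)$, where $y$ is a clock in use or $\infty$.

On reading a letter, $\mathcal D$ compares each clock with $0,\dots,K$. This determines the successors of $S_j$ and which of them are loose. Clocks above $K$ are released, and replaced by $\infty$ in names. If the delay is positive, a spare clock is taken for the new time. Among the remaining clocks, it differs by an integer from exactly those that currently show an integer.

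So $\mathcal D$ can compute $S_{j+1}$. It resets the newly taken clock and all clocks not in use. Thus $\mathcal D$ is tidy, and the sets $R_j$ defined above are its sets of last reset times.

Each transition also determines which names in $S_j$ lead to which names in $S_{j+1}$. A clock-free Büchi automaton with $n(r+2)$ states reads these relations and guesses an accepting run. Determinising it and taking the product completes $\mathcal D$. Clearly $\mathcal L(\mathcal D)\subseteq\mathcal L(\mathcal A)$.

*Fresh words.* Let $\rho$ be an accepting run of $\mathcal A$ on a fresh word. Suppose that round $j$ is the first after which its configuration $(\ell,v)$ is outside $S_j$. This configuration was pruned. So $v\in(0,K)\setminus\mathbb N$, the configuration is not loose, and $s=t_j-v$ differs by an integer from no element of $R_j$. Also $s=t_i$ for some $0\le i<j$.

Since $(\ell,v)$ is not loose, the rest of $\rho$ is punctual. Thus the least $j'>j$ with $t_{j'}-s\in\mathbb Z$ exists and satisfies $t_{j'}-s\le K$. But
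$$R_{j'-1}\subseteq R_j\cup\{t_{j+1},\dots,t_{j'-1}\},$$
and no element of this set differs from $s$ by an integer. This contradicts freshness in round $j'$. ∎

### 6.2 Fresh strategies

In this subsection Monitor's winning set is $\mathcal L(\mathcal D)$.

**The phase game.** Fix an irrational $\theta\in(0,1)$. For a rational time $t$, write $t+\theta=e(t)+\varphi(t)$, with *epoch* $e(t)\in\mathbb N$ and *phase* $\varphi(t)\in(0,1)$. The possible phases are dense in $(0,1)$. Two times have the same phase exactly when they differ by an integer. Let $F_j=\varphi(R_j)$.

The *position* after round $j$ consists of the location of $\mathcal D$ and two numbers for each clock. If the clock was last reset at time $s$, these are $e(t_j)-e(s)\in\{0,\dots,K\}$ and the rank of $\varphi(s)$ in $F_j$.

A *move* of Timer consists of:

- a letter;
- the number $\delta=\min(K+1,\ e(t_{j+1})-e(t_j))$;
- the place of $\varphi(t_{j+1})$, which is an element of $F_j$ or one of the $|F_j|+1$ gaps into which $F_j$ cuts $(0,1)$.

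If the place is a gap, we speak of a *gap move*. For $\delta=0$, places below $\varphi(t_j)$ are forbidden. The position determines the rank of $\varphi(t_j)$, because $t_j=\max R_j$.

Since $t-s=(e(t)-e(s))+(\varphi(t)-\varphi(s))$, the position and the move determine how each clock compares with $0,\dots,K$. For $\delta=K+1$ all clocks exceed $K$, and are reset by tidiness. Together with Monitor's letter, this determines the transition of $\mathcal D$ and the next position. Conversely, every permitted move can be carried out, and a gap move can use any possible phase in its gap.

We obtain a finite parity game $\mathcal P$. A strategy of Monitor in $\mathcal P$ induces a strategy in the timed game. So does a strategy of Timer, once we specify the phases used in gap moves. Only gap moves can violate freshness.

**Lemma 12.** *If Monitor wins $\mathcal P$, then Monitor has a winning controller for $\mathcal D$. Otherwise Timer has a winning strategy for $\mathcal D$ all of whose plays are fresh.*

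*Proof.* If Timer wins $\mathcal P$, he carries out each gap move with a phase never used before. All resulting plays are fresh.

If Monitor wins $\mathcal P$, then Timer has no winning strategy in the timed game. Consider the usual region game of $\mathcal D$, in which Timer chooses a letter and a time-successor region, and Monitor chooses a letter. A winning strategy of Timer there would lift to the timed game. So Monitor has a positional winning strategy in the region game.

A controller implements this strategy by simulating $\mathcal D$ and storing the current region in its location. Comparing each clock with $0,\dots,K$ tells it which time successor has been reached. ∎

**Chains.** Never reusing a phase requires infinitely many delays, so Timer's controllers need a further argument.

A *point* is an element of the sets $F_j$, followed over a maximal interval of rounds during which it stays in them. One point exists initially, and every other point is born by a gap move. The endpoints of that gap, unless they are 0 or 1, are the *lower* and *upper neighbour* of the new point.

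An *ascending chain* is a sequence of points each of which is the lower neighbour of the next. *Descending chains* are defined likewise with upper neighbours.

A Büchi automaton with $O(r)$ states, reading plays of $\mathcal P$, recognises the existence of an infinite chain. It guesses a direction and a first point, and follows the rank of its current point. It may *jump* to a newborn point that has the current point as the appropriate neighbour. It blocks if its current point disappears without a jump, and accepts if it jumps infinitely often.

Let $\mathcal P'$ be the game $\mathcal P$ in which Timer must additionally avoid infinite chains. This is a finite game with an ω-regular winning condition. It is therefore determined, with finite-memory strategies [7].

**Lemma 13.** *If Timer has a winning controller for $\mathcal D$, he wins $\mathcal P'$. If he wins $\mathcal P'$, he has a winning controller for $\mathcal D$ all of whose plays are fresh.*

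*Proof.* The delays of a controller have a common denominator, so its plays use finitely many phases. Phases are strictly monotone along a chain, so these plays have no infinite chain. Hence a winning controller defeats every strategy of Monitor in $\mathcal P'$. By determinacy, Timer wins $\mathcal P'$.

Conversely, let $\sigma$ be a finite-memory winning strategy of Timer in $\mathcal P'$.

*Step 1: chains are uniformly bounded.* Consider the finite product of the arena, the memory of $\sigma$, and the chain automaton. If plays of $\sigma$ had arbitrarily long chains, this product would have a reachable cycle containing a jump. Repeating the cycle would give a play of $\sigma$ with an infinite chain. So for some $H$, every chain in every play of $\sigma$ has at most $H$ points.

*Step 2: finitely many labels.* We label points by dyadic rationals as they are born. The initial point gets $1/2$. A new point gets the dyadic rational $x$ of least denominator in $(l,u)$, where $l$ and $u$ are the labels of its lower and upper neighbours. A missing lower neighbour counts as 0, and a missing upper neighbour as 1. By induction, labels increase strictly along each $F_j$.

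Write $\operatorname{ones}(x)$ for the number of ones in the finite binary expansion of $x$. Suppose the new label $x$ has denominator $2^d$ in lowest terms. By minimality, $x-2^{-d}\le l<x$. So the first $d$ binary digits of $l$ are those of $x-2^{-d}$. This gives the first inequality below, and the second is symmetric:
$$\operatorname{ones}(x)\le\operatorname{ones}(l)+1,\qquad \operatorname{ones}(1-x)\le\operatorname{ones}(1-u)+1 .$$
By induction on the time of birth, $\operatorname{ones}(x)$ is at most the length of the longest ascending chain ending in the point. Likewise $\operatorname{ones}(1-x)$ is at most the length of the longest descending one. Therefore
$$d+1=\operatorname{ones}(x)+\operatorname{ones}(1-x)\le2H,$$
and all labels come from a fixed finite set.

*Step 3: choosing the phases.* For each label $x$ in this set, fix a set $\Phi_x$ of $K+1$ possible phases. Choose them so that $\theta\in\Phi_{1/2}$, and so that $\Phi_x$ lies entirely below $\Phi_y$ whenever $x<y$.

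Timer follows $\sigma$, advancing by exactly $\delta$ epochs in each move. When a point with label $x$ is born in epoch $e$, he uses a phase of $\Phi_x$ that was not used in epochs $e-K,\dots,e-1$. All of $\Phi_x$ lies in the required gap, because the neighbours have labels below and above $x$.

Such a phase exists. Indeed, whenever time advances within an epoch, the label of the current phase increases strictly. So each epoch uses at most one phase of $\Phi_x$.

The plays are fresh. Suppose that round $j$ is a gap move and $t_j-t_i\in\{0,\dots,K\}$ for some $i<j$. A gap move has positive delay, so $t_j-t_i\ge1$. Then $\varphi(t_j)=\varphi(t_i)$ was used in one of the preceding $K$ epochs, contrary to Timer's choice.

Timer needs to remember only the position, the memory of $\sigma$, the phases of the current points, and the phases used in the last $K+1$ epochs. His delays have the form $\delta+\varphi'-\varphi$, so they range over a finite set of rationals. This is a winning controller. ∎

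### 6.3 Correctness and complexity

**Proof of Theorem 3(1) and (2).** Suppose that Monitor wins $\mathcal P$. The controller of Lemma 12 then wins for $\mathcal A$, because $\mathcal L(\mathcal D)\subseteq\mathcal L(\mathcal A)$. Otherwise Timer has a strategy whose plays are fresh and outside $\mathcal L(\mathcal D)$. By Lemma 11 these plays are outside $\mathcal L(\mathcal A)$. This proves (1), and shows that solving $\mathcal P$ answers three of the four problems.

For the fourth, a winning controller of Timer for $\mathcal A$ also wins for $\mathcal D$. By Lemma 13, he then wins $\mathcal P'$. Conversely, if he wins $\mathcal P'$, the controller of Lemma 13 has fresh plays and so wins for $\mathcal A$, by Lemma 11.

The arena of $\mathcal P$ has exponential size and polynomially many priorities, in terms of $N+k+K$. After determinising the chain automaton, Timer's objective in $\mathcal P'$ is a conjunction of two parity conditions, with the same bounds. The facts recalled at the start of this section give the stated running time. ∎

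**Proof of Theorem 3(3).** The upper bounds follow from (2). For the lower bounds, recall that alternating polynomial space equals ExpTime, and alternating exponential space equals 2ExpTime [9].

Take an alternating Turing machine that halts on every branch, has two choices in every non-halting configuration, and uses $S-1$ cells on the given input, with $S\ge2$. Let halting configurations repeat forever.

Encode a branch as a word $c_1c_2\cdots$ made of blocks of length $S$, each a configuration followed by a separator. The cell under the head carries the state and a bit selecting the next transition. Apart from this bit, the first block is fixed, and $c_{i+S}$ is a function of $c_{i-1}c_ic_{i+1}$, where $c_0$ is the separator.

Timer is expected to play $c_j$ at time $j$. He supplies the bit in existential states, and Monitor's answer supplies it in universal states. Monitor may instead raise one of three objections. In round $j$ they are founded, respectively, if:

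1. $t_j-t_{j-1}\ne1$;
2. $0<t_j\le S$, and $c_j$ disagrees with position $\lceil t_j\rceil$ of the initial block;
3. for some $1\le i<j-1$, we have $t_h=h$ for all $h\le i$, $t_j=i+S$, and $c_j$ disagrees with the symbol determined by $c_{i-1}c_ic_{i+1}$.

Monitor wins if the first objection is founded, or if there is no objection and no accepting state appears.

The first two objections are checked deterministically with one clock and polynomially many guards. For the third, the automaton checks unit delays up to a guessed round $i$, resets the clock there, stores the three symbols, and tests $x=S$ at the objection. At most one $i$ succeeds. So the winning set is recognised by an unambiguous $\mathrm{NTA}_1$ with polynomially many transitions and constants at most $S$.

If the machine accepts, Timer plays honestly according to a positional accepting strategy, which is a controller. If it rejects, Monitor chooses bits so as to avoid acceptance and objects to the first deviation. By part (1), Monitor then also has a winning controller. Taking $S$ polynomial and written in unary, or exponential and written in binary, gives the lower bounds for all four problems. ∎

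## 7 Conclusion

All eight synthesis problems are undecidable for finitely ambiguous one-clock automata without ε-transitions. When Timer is the owner, even unambiguous automata give undecidability. When Monitor is the owner, a uniform bound on ambiguity restores decidability for one clock, but not for two.

The bound $k$ need not be supplied, provided that one exists. Whether $\mathcal A$ is $k$-ambiguous reduces to emptiness of a product of $k+1$ copies of $\mathcal A$, so $k$ can be found by search.

Taking Monitor's alphabet to be a singleton, Theorem 3 also shows that universality and sampled universality are decidable for one-clock Büchi automata of bounded ambiguity. For sampled universality, note that the words of a fixed granularity rejected by $\mathcal A$ form an ω-regular set once delays above $K$ are identified, so if there is one, a controller of Timer produces one. Both problems are undecidable without the ambiguity bound [1, 3, 16].

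Our decidability proof uses the absence of ε-transitions in Lemmas 10 and 11. We do not know whether Theorem 3 extends to the 1-resetting automata of [15].
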